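\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\TCL}{\mathrm{T}^{\mathrm{CL}}_{\dagger}}
\newcommand{\Ith}{\mathbf{I}^{o}_{\dagger}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Optimal Rates for\\ Learning Hidden Tree Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Nikolakakis, Kalogerias and Sarwate on exact recovery of a hidden tree by the Chow-Liu algorithm, from noisy samples over a finite or countable alphabet. The original proof imports a concentration theorem and a bias theorem for plug-in entropy estimates. We need neither. The plug-in mutual information differs from an average of bounded independent variables by at most one relative entropy, and we control that relative entropy by summing a geometric series over types. The argument also gives more. For finite alphabets and for tail exponents larger than two, it removes the factor $\log^2 n$ from the sample complexity. Lastly, we give a short proof of the converse, which also yields the matching dependence on the number of nodes and on the probability of failure.
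\end{abstract}

\section{Introduction}

Tree-structured Markov random fields are among the few graphical models whose structure can be learned by a fast and simple procedure. The \textit{Chow-Liu (CL) algorithm} \citep{chowliu} estimates the mutual information of every pair of variables and returns a spanning tree of maximum weight. If the variables are observed through a noisy channel, the observations need not be Markov on any tree, but the algorithm may still find the hidden one.

\citet{nks} quantified this through a gap between mutual informations, the \textit{information threshold} $\Ith$. Their main theorem concerns a tree on $p$ nodes and observations with power-law tails. It says that the algorithm succeeds with probability $1-\delta$ once the sample size $n$ makes $n/\log^2 n$ of order $\log(p/\delta)/(\Ith)^2$. Their proof splits each mutual information into three entropies, and each entropy error into a fluctuation and a bias. Both parts are delegated to \citet{ak}: the fluctuation to a bounded-differences inequality (Corollary 1 there), and the bias to an analysis of power-law distributions (Theorem 7 there). This suggests a question: \textit{Can the theorem be proved directly, without the theory of entropy estimation?} We show that it can.

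The paper makes the following contributions.
\begin{itemize}
\item We prove the main theorem of \citet{nks} (Theorem~\ref{thm:main} below) from the inequalities of Markov and Hoeffding and the monotonicity of relative entropy. No martingale inequality is used and no bias is computed. The only lemma is a weighted count of types (Lemma~\ref{lem:types}).
\item The same argument covers every tail exponent $c>1$ without a case distinction. For $c>2$ and for finite alphabets, it shows that $\mathcal{O}\big(\log(p/\delta)/(\Ith)^2\big)$ samples suffice (Theorem~\ref{thm:sharp}).
\item We reduce the converse to distinguishing two biased coins. This avoids the series expansions of the original proof and gains a factor $\log(p/\delta)$ (Theorem~\ref{thm:converse}).
\end{itemize}

\subsection{Related Work}

The closest work is that of \citet{nks}, and we know of no other proof of their theorem for countable alphabets. We keep their standard outer step, which is to estimate all pairs accurately and take a union bound. Where they quote the two-trees lemma of \citet{bk}, the classical exchange argument for spanning trees is enough. For finite alphabets, \citet{tan} obtain the error exponent of the CL algorithm by large deviations. \citet{bgpv} study approximate recovery, and for distributions that are not tree-structured they also go through plug-in entropies. Their three-variable hard instance, as adapted by \citet{nks}, is the model for our converse.

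Writing a plug-in information estimate as a sample mean corrected by relative entropies is standard; see \citet{ak} and \citet{paninski} for the case of entropy. The bound on the probability of a single type is also classical \citep{csiszar}. The resulting tail bound for the empirical relative entropy was sharpened by \citet{mardia}, \citet{agrawal} and \citet{guo}, whose bounds depend on the size of the alphabet. For an infinite alphabet we borrow an idea from universal coding: release the constraint that the symbol counts add up to $n$, so that a sum over types factorizes over symbols. \citet{yang} do this by Poissonization and tilting, and \citet{acharya} use Poisson sampling for the envelope classes of \citet{bgg}. Here geometric weights suffice.

\subsection{Notation}

We write $\N=\{1,2,\ldots\}$ and $[p]=\{1,\ldots,p\}$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The empirical distribution of $n$ i.i.d.\ samples from $P$ is $\hat P$, and its possible values are called \textit{types}. Besides Markov's inequality we use two textbook facts.
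\begin{itemize}
\item Relative entropy is nonnegative, is additive over products, and does not increase when the same channel is applied to both arguments \citep{ct}.
\item The average of $n$ i.i.d.\ variables in $[-B,B]$ deviates from its mean by $a>0$ or more with probability at most $2e^{-na^2/(2B^2)}$ \citep{hoeffding}.
\end{itemize}

\section{Model and Problem Statement}

We first recall the setting of \citet{nks}.

\subsection{Hidden Tree-Structured Models}

The hidden vector $\bX=(X_1,\ldots,X_p)$, $p\ge3$, is Markov with respect to a tree $\T$ on $[p]$. We observe $n$ i.i.d.\ copies $\bY^{1:n}$ of $\bY=(F_1(X_1),\ldots,F_p(X_p))$. The $F_i$ are random maps, possibly dependent, with values in $\mathcal{Y}\subseteq\N$. Let $P_i$ be the law of $Y_i$, let $P_{ij}$ be the law of $(Y_i,Y_j)$, and put $I_{ij}\triangleq I(Y_i;Y_j)$.

\begin{assumption}\label{ass:tail}
There are $c>1$ and $0<c_1\le c_2$ such that, for all $i\ne j$ and $k,\ell\in\mathcal{Y}$,
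\[
c_1k^{-c}\le P_i(k)\le c_2k^{-c},\qquad c_1(k\ell)^{-c}\le P_{ij}(k,\ell)\le c_2(k\ell)^{-c}.
\]
\end{assumption}

The powers of $k$ and $\ell$ cancel in the \textit{information density}, which is therefore bounded:
\begin{equation}\label{eq:B}
\imath_{ij}(k,\ell)\triangleq\log\frac{P_{ij}(k,\ell)}{P_i(k)P_j(\ell)},\qquad
|\imath_{ij}|\le B\triangleq\log\max\Big\{\frac{c_2}{c_1^2},\frac{c_2^2}{c_1}\Big\}.
\end{equation}
Its mean under $P_{ij}$ is $I_{ij}$, so $0\le I_{ij}\le B$. This cancellation is lost when $I_{ij}$ is split into three entropies.

\subsection{Chow-Liu Algorithm and the Information Threshold}

Let $\hat I_{ij}$ be the mutual information of $\hat P_{ij}$. The CL algorithm returns a spanning tree $\TCL$ of maximum total weight for the edge weights $\hat I_{ij}$, with ties broken arbitrarily.

\begin{definition}[Information Threshold]
Let $\Ith\triangleq\frac12\min\,(I_{w\bar w}-I_{u\bar u})$, where $u,\bar u$ range over distinct nodes that are not adjacent in $\T$, and $(w,\bar w)$ ranges over the edges of the path from $u$ to $\bar u$ in $\T$.
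\end{definition}

\subsection{The Error Event}

\begin{proposition}\label{prop:swap}
If $|\hat I_{ij}-I_{ij}|<\Ith$ for all $i\ne j$, then $\TCL=\T$.
\end{proposition}

\begin{proof}
Any other spanning tree has an edge $(u,\bar u)$ outside $\T$. Deleting it leaves two components, and some edge $(w,\bar w)$ of the path from $u$ to $\bar u$ in $\T$ joins them. Since $I_{w\bar w}-I_{u\bar u}\ge2\Ith$, we have $\hat I_{w\bar w}>\hat I_{u\bar u}$. Exchanging the two edges gives a heavier spanning tree.
\end{proof}

\section{Recovering the Tree from Noisy Data}

We now state the main theorem of \citet{nks}.\footnote{Their statement prints $c_1>c_2$, a misprint in view of Assumption~\ref{ass:tail}. The hypothesis $\Ith>0$ appears in their surrounding text.}

\begin{theorem}[General Alphabets]\label{thm:main}
Let Assumption~\ref{ass:tail} hold with $c\ge2$, and let $\Ith>0$. There is a constant $C>0$, depending only on $c,c_1,c_2$, such that for all $\delta\in(0,1)$ and $n\ge2$ with
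\begin{equation}\label{eq:main}
\frac{n}{\log^2n}\ge\frac{\max\{288\log(p/\delta),\,4C^2\}}{(\Ith)^2},
\end{equation}
we have $\TCL=\T$ with probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Remarks:} The original statement also leaves $C$ unspecified. A remark after it quotes a value from \citet{ak}; our proof gives a different explicit value. The proof allows any positive number in place of $288$ at the price of a larger $C$, so the base of the logarithms is immaterial.

\medskip
We need one lemma. Each type contributes at most $1$ to $\E\, e^{nD(\hat P\|P)}$. There may be infinitely many types, so we discount each sample by a factor that is large only on symbols too rare to be expected in $n$ draws.

\begin{lemma}[Weighted Count of Types]\label{lem:types}
Let $P$ be a distribution on $\N^2$ with $P(k,\ell)\le c_2(k\ell)^{-c}$, where $c>1$, and put $\theta\triangleq(c-1)/(2c)$. There is a constant $A=A(c,c_2)$ such that, for all $n\ge2$ and $t>0$,
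\[
\P\big(nD(\hat P\|P)\ge2t\big)\le2\exp\big(An^{1/c}\log n-\theta t\big).
\]
\end{lemma}

\begin{proof}
Let $Z_1,\ldots,Z_n$ be the samples, and write $D=D(\hat P\|P)$. For $z=(k,\ell)$ put $v_z=k\ell/n^{1/c}$, so that $nP(z)\le c_2v_z^{-c}$. Define
\[
W\triangleq\prod_{s=1}^n(1+v_{Z_s}^c)=\prod_z(1+v_z^c)^{n\hat P(z)}.
\]
On the event $\{\hat P=Q\}$, the variable $e^{nD}$ is the likelihood ratio $\prod_sQ(Z_s)/P(Z_s)$. Hence $\E[e^{nD}\mathbf{1}_{\{\hat P=Q\}}]\le1$ for each type $Q$. We sum over types, and then let each count $nQ(z)$ range freely over the nonnegative integers:
\begin{equation}\label{eq:first}
\E\big[e^{nD}/W\big]\le\sum_Q\prod_z(1+v_z^c)^{-nQ(z)}\le\prod_z\sum_{m\ge0}(1+v_z^c)^{-m}=\prod_z(1+v_z^{-c}).
\end{equation}
Next, independence and the inequality $(1+x)^\theta\le1+\min\{x,x^\theta\}$ give
\begin{equation}\label{eq:second}
\E\big[W^\theta\big]\le\Big(1+\sum_zP(z)\min\{v_z^c,v_z^{c\theta}\}\Big)^n\le\exp\Big(c_2\sum_z\min\{1,v_z^{-(c+1)/2}\}\Big).
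\end{equation}
Both \eqref{eq:first} and \eqref{eq:second} are at most $e^S$, where
\[
S\triangleq\sum_zf(v_z),\qquad f(v)\triangleq\log(1+v^{-c})+c_2\min\{1,v^{-(c+1)/2}\}.
\]
If $nD\ge2t$, then $e^{nD}/W\ge e^t$ or $W\ge e^t$. By Markov's inequality, this has probability at most $e^{S-t}+e^{S-\theta t}\le2e^{S-\theta t}$.

It remains to bound $S$. The function $f$ is decreasing, and $J\triangleq\int_0^\infty f(v)(1+|\log v|)\,dv$ is finite because $c>1$. Put $L=4n^{1/c}$. On the square $[k,k+1]\times[\ell,\ell+1]$ we have $xy/L\le v_{(k,\ell)}$. Substituting $u=xy$, and then $u=Lv$, we get
\[
S\le\int_1^\infty\!\!\int_1^\infty f(xy/L)\,dx\,dy=\int_1^\infty f(u/L)\log u\,du\le JL\log L\le12Jn^{1/c}\log n,
\]
where we used $1\le\log L\le3\log n$. Take $A=12J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\eps=\Ith$, so that $0<\eps\le B$. Put
\[
K_1\triangleq24B\max\{B,1/\theta\},\qquad K_2\triangleq8A/\theta,\qquad C\triangleq\max\big\{K_2,\,Be^{\sqrt{K_1}/32}\big\}.
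\]
By \eqref{eq:main}, $\sqrt n\ge(2C/\eps)\log n\ge C/B$, and hence $288\log^2n\ge K_1$. Since $c\ge2$, condition \eqref{eq:main} therefore implies
\begin{equation}\label{eq:weak}
n\ge\frac{K_1\log(p/\delta)}{\eps^2}\qquad\text{and}\qquad\frac{n^{1-1/c}}{\log n}\ge\frac{K_2}{\eps}.
\end{equation}
From here on we use \eqref{eq:weak} in place of \eqref{eq:main}, and we need only $c>1$.

Fix $i\ne j$, and let $\bar\imath_{ij}$ be the average of $\imath_{ij}(Y_i,Y_j)$ over the $n$ samples. Expanding the logarithms shows that
\[
\hat I_{ij}-\bar\imath_{ij}=D(\hat P_{ij}\|P_{ij})-D(\hat P_i\|P_i)-D(\hat P_j\|P_j).
\]
Each of the last two divergences lies between $0$ and the first. Thus
\begin{equation}\label{eq:split}
|\hat I_{ij}-I_{ij}|\le|\bar\imath_{ij}-I_{ij}|+D(\hat P_{ij}\|P_{ij}).
\end{equation}
We apply Hoeffding's inequality to the first term, and Lemma~\ref{lem:types} with $t=n\eps/4$ to the second. The second condition in \eqref{eq:weak} says that $An^{1/c}\log n\le\theta n\eps/8$, so
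\[
\P\big(|\bar\imath_{ij}-I_{ij}|\ge\eps/2\big)\le2e^{-n\eps^2/(8B^2)},\qquad
\P\big(D(\hat P_{ij}\|P_{ij})\ge\eps/2\big)\le2e^{-\theta n\eps/8}.
\]
Since $\eps\le B$, both bounds are at most $2e^{-3n\eps^2/K_1}\le2(\delta/p)^3$. By \eqref{eq:split}, Proposition~\ref{prop:swap} and a union bound, $\P(\TCL\ne\T)\le4\binom p2(\delta/p)^3\le\delta$.
\end{proof}

The proof has established more than Theorem~\ref{thm:main}.

\begin{theorem}[Sharper Rates]\label{thm:sharp}
Let $\Ith>0$, $\delta\in(0,1)$ and $n\ge2$. Then $\P(\TCL=\T)\ge1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:tail} holds with $c>1$, and \eqref{eq:weak} holds with $\eps=\Ith$.
\item[(b)] Assumption~\ref{ass:tail} holds with $c>2$, and $n\ge K\log(p/\delta)/(\Ith)^2$ for a suitable $K=K(c,c_1,c_2)$.
\item[(c)] $\mathcal{Y}=[M]$, each $|\imath_{ij}|$ is at most $B$ on the support of $P_{ij}$, and $n\ge K\log(p/\delta)/(\Ith)^2$ for a suitable $K=K(M,B)$.
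\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was proved above. For (b), put $\gamma=1/2-1/c$. Then $n^{1-1/c}/\log n\ge\gamma\sqrt n$ and $\log(p/\delta)\ge1$, so $K=\max\{K_1,(K_2/\gamma)^2\}$ gives \eqref{eq:weak}. For (c), note that Assumption~\ref{ass:tail} was used only through the bound \eqref{eq:B} on the support and the hypothesis of Lemma~\ref{lem:types}. The latter holds with $c=3$ and $c_2=M^6$, so the proof of (b) applies.
\end{proof}

\noindent\textbf{Remarks:} Taking $\bY=\bX$ gives the noiseless versions of both theorems. For $1<c<2$, which lies outside their main theorem, \citet{nks} state a variant whose second condition lacks the factor $\log n$ in \eqref{eq:weak}. We do not claim that form. The factor reflects the number of pairs with $k\ell\le n^{1/c}$, which has order $n^{1/c}\log n$. It does not arise for the single-index power laws treated by \citet{ak}.

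\section{Converse: A Reduction to Two Coins}

We next show that the order $\log(p/\delta)/(\Ith)^2$ is necessary, already for binary variables.

\begin{theorem}\label{thm:converse}
Let $p\ge3$, $\delta\in(0,1/2]$ and $\Delta\in(0,1/96]$. There are binary hidden tree-structured models $\mathrm{M}_1,\ldots,\mathrm{M}_p$ on $p$ nodes, each with $\Ith\ge\Delta$, such that if
\[
n<\frac{\log\big(p/(3\delta)\big)}{3072\,\Delta^2},
\]
then every estimator $\Phi(\bY^{1:n})$ of the hidden tree errs with probability greater than $\delta$ under at least one of them.
\end{theorem}

\begin{proof}
Put $\eta=8\Delta\le1/12$. In $\mathrm{M}_k$ the tree $\T_k$ is the star with center $k$. Let $X_k$ be a uniform sign, let $X_i=X_kU_i$ for $i\ne k$, and let $Y_i=X_iN_i$ for all $i$. The signs $X_k$, $U_i$, $N_i$ are mutually independent, with
\[
\E U_i=\tfrac34\quad\text{and}\quad\E N_i=\tfrac23\quad(i\ne k),\qquad\E N_k=\tfrac12+2\eta .
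\]
Thus $\bY$ is a uniform sign times a vector of $p$ independent signs. Each of these equals $+1$ with probability $3/4$, except the $k$th, for which the probability is $3/4+\eta$. Call this law $R_k$. Setting $\eta=0$ gives a law $R_0$ that does not depend on $k$.

Under $R_k$, the correlation $\E[Y_iY_j]$ is $1/4+\eta$ on the edges of $\T_k$ and $1/4$ on all other pairs. Two uniform signs with correlation $x\in[0,1)$ have mutual information
\[
\phi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],
\]
and $\phi'(x)=\operatorname{artanh}x\ge x$. Hence $\Ith=\frac12[\phi(1/4+\eta)-\phi(1/4)]\ge\eta/8=\Delta$.

For two coins with biases $a$ and $b$, the relative entropies in the two directions add up to $d(a,b)=(a-b)\log\frac{a(1-b)}{b(1-a)}$. The $p$ stars are distinct, so some $k$ has $b\triangleq R_0^{\otimes n}(\Phi=\T_k)\le1/p$. Suppose that $a\triangleq R_k^{\otimes n}(\Phi=\T_k)\ge1-\delta$. Then $a-b\ge1/6$ and $a(1-b)\ge1/3$. Under both laws, the output of $\Phi$ arises through the same channel from the $n$ copies of the $k$th sign. Therefore
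\[
\frac16\log\frac{p}{3\delta}\le d(a,b)\le n\,d\big(\tfrac34+\eta,\tfrac34\big)=n\eta\log\Big(1+\frac{16\eta}{3-12\eta}\Big)\le8n\eta^2=512\,n\Delta^2,
\]
which contradicts the bound on $n$.
\end{proof}

The choice $\delta=1/2$ gives the minimax lower bound of \citet{nks}. If $n<(\log2)/(3072\Delta^2)$, every estimator fails with probability at least $1/2$ on one of $p$ explicit models with threshold at least $\Delta$. These models, with their alphabet relabeled as $\{1,2\}$, satisfy Assumption~\ref{ass:tail} with $(c,c_1,c_2)=(3,1/6,64)$. Over the models with these parameters and $\Ith\ge\Delta$, Theorems~\ref{thm:sharp} and~\ref{thm:converse} thus determine the sample complexity to be $\Theta(\log(p/\delta)/\Delta^2)$.

\section{Conclusion \& Future Directions}

The guarantee for the CL algorithm on hidden trees follows from two observations. The plug-in mutual information is within one relative entropy of a bounded sample mean, and suitably weighted types can be summed as a product of geometric series. For $c>2$ this gives the rate of the converse in all of $p$, $\delta$ and $\Ith$. For $c\le2$ the second condition in \eqref{eq:weak} dominates when $\Ith$ is small. We leave open how far an estimator other than the plug-in can relax it.

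\end{document}
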